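\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\R}{{\cal R}}
\newcommand{\N}{{\cal N}}
\newcommand{\con}{\operatorname{con}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Ex}{{\mathbb{E}}}

\begin{document}

\title{What a selection function can select from random numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An infinite set \(y\) of coordinates selects a subsequence \(x/y\) from each sequence \(x\).
The Kamae-Weiss theorem and its algorithmic analogies in Takahashi (2011) concern those \(y\) for which \(x/y\) is random whenever \(x\) is.
Here we ask what the other sets can select.
We show that \(y\) selects every binary sequence from some Martin-L\"of random \(x\) if and only if \(y\) is contained in a Martin-L\"of random set, and that the same holds for normal numbers.
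If \(y\) is Martin-L\"of random for a coin with computable bias \(1/2<p<1\), then the least complexity rate of \(x/y\) over Martin-L\"of random \(x\) is exactly \((1-H(p))/p\).
Both results are extended to i.i.d.\ sources on finite alphabets (computable ones in the algorithmic statements), where \(1-H(p)\) becomes the Hamming rate-distortion function.
The method also shows that, over a fixed alphabet, insertion-covering codes of linear radius attain the exponent of the sphere-covering bound.
\end{abstract}

\section{Introduction}
This paper is about the sequences that a fixed selection function can extract from random numbers.
Earlier work asks which selection functions preserve randomness.
We determine which ones can extract every sequence, and how much complexity can be destroyed by one that comes from a biased coin.

Let \(A\) be a finite alphabet with at least two letters and let \(\Omega=\{0,1\}^\Nb\).
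For \(x\in A^\Nb\) and \(y\in\Omega\), the sequence \(x/y\) is obtained from \(x\) by erasing the letters \(x_i\) with \(y_i=0\).
The same notation is used for finite strings such as \(x_1^n=x_1\cdots x_n\).
For \({\cal C}\subset A^\Nb\) put \({\cal C}/y:=\{x/y\mid x\in{\cal C}\}\).
We write \(y\leq y'\) if \(y_i\leq y'_i\) for all \(i\).
The density of \(y\) is \(\lim_n\frac1n\sum_{i\leq n}y_i\), if the limit exists.
Logarithms have base 2, \(H\) is the binary entropy function, and \(K\) is prefix complexity.
Let \(\N\) and \(\R\) be the sets of normal and of Martin-L\"of random sequences for the fair coin.

In Kamae \cite{kamae} and Weiss \cite{weiss} the following is proved.
\begin{theorem}[Kamae-Weiss]
If \(y\) has positive lower density, then \(\N/y\subset\N\) if and only if \(y\) has Kamae entropy zero, i.e., every limit point of the empirical measures of \(y\) has entropy zero.
\end{theorem}
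In van Lambalgen \cite{lambalgen} an algorithmic version is proposed, and in Takahashi \cite{takahashi11,takahashi12} two such versions are given.
By the first, if \(y\) is noncomputable and random for a computable measure, then some member of \(\R/y\) is not random relative to \(y\).
By the second, if \(y\) is for example random for a computable nondegenerate coin, then it selects from some sequence of complexity rate 1 a sequence whose complexity rate given \(y\) is less than 1.
Dependence between \(x\) and \(y\) is essential here, because \(x/y\) is random when \(x\) is random relative to \(y\), see \cite{kautz}.

These results leave open how large \(\R/y\) is and how simple its members can be.
For the fair coin our answer is as follows.
\begin{theorem}\label{thm}
Let \(y\in\Omega\) have infinitely many ones.\\
(a) \(\R/y=\Omega\) if and only if \(y\leq y'\) for some \(y'\in\R\).\\
(b) \(\N/y=\Omega\) if and only if \(y\leq y'\) for some \(y'\in\N\).\\
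(c) If \(y\) is Martin-L\"of random for a coin that shows 1 with computable probability \(p\in(1/2,1)\), then
\[
\min_{z\in\R/y}\ \liminf_{m\to\infty}\frac{K(z_1^m)}{m}=\min_{z\in\R/y}\ \limsup_{m\to\infty}\frac{K(z_1^m)}{m}=\frac{1-H(p)}{p}.
\]
\end{theorem}
Thus one may write arbitrary bits on a random set of coordinates, choosing them with full knowledge of the set, and the remaining coordinates can always be filled in so that the result is random.
Theorem~\ref{thm} is a special case of Propositions \ref{p1}--\ref{p3}, which treat i.i.d.\ sources on \(A\).
Proposition~\ref{p1} also covers partial randomness, and Proposition~\ref{p4} is a worst-case form of (c) for finite strings.

Subsets of Bernoulli random sets are studied in Bienvenu, Romashchenko and Shen \cite{brs} under the name of sparse sets, so (a) is a characterization of that class.
Prescribing letters along a set is studied for topological dynamical systems in \cite{klmpr}.
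The combinatorial idea behind (a) and (b) is the shattering inequality of Pajor \cite{pajor}, see also \cite{br}.
We extend it from measure to Hausdorff content.

In Greenberg, Miller, Shen and Westrick \cite{gmsw} it is shown that changing a fraction \(d\leq1/2\) of the bits of a random sequence can lower its complexity to \((1-H(d))n\) and no further, see also \cite{goh}.
By (c), erasing a fraction \(d\) of the bits has exactly the same effect, even if the coordinates to be erased are fixed in advance by a coin.
The covering argument for changes uses the symmetry of Hamming space, which is not available for erasing: the number of subsequences of a string depends strongly on the string.
This difficulty is discussed in Lenz, Rashtchian, Siegel and Yaakobi \cite{lrsy}, where the size of the corresponding covering codes is found up to a constant factor for fixed radius, see also \cite{xsg}.
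We replace the symmetry by an exact identity for a Markov chain, equation (\ref{burke}) below.

\section{Results}
Fix a probability vector \((\pi_a)_{a\in A}\) with positive entries, and denote the i.i.d.\ measure on \(A^\Nb\) also by \(\pi\).
Put
\[
q:=\min_a\pi_a,\qquad r:=\max_a\pi_a,
\]
and fix a letter \(e\) with \(\pi_e=q\).
Let \(\beta_p\) be the i.i.d.\ measure on \(\Omega\) with \(\beta_p(1)=p\).
For a string \(s\) of length \(|s|\), let \(\Delta(s)\) be the set of its infinite extensions and \(P(s):=P(\Delta(s))\).
For a set \(F\) of strings let \(\tilde F:=\bigcup_{s\in F}\Delta(s)\).
Every string counts as a prefix and as an extension of itself.

For computable \(P\), let \(\R^P\) be the set of Martin-L\"of random sequences with respect to \(P\).
Let \(M\) be a universal lower semicomputable semimeasure on the tree of strings.
We use three standard facts, see \cite{dh} for the first two and \cite{bp,rute} for the third.
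\begin{itemize}
\item[(F1)] (Levin-Schnorr) \(x\in\R^P\) iff \(M(x_1^n)=O(P(x_1^n))\) iff \(K(x_1^n)\geq-\log P(x_1^n)-O(1)\).
\item[(F2)] (Solovay) If \(E_k\) are uniformly r.e.\ open sets and \(\sum_kP(E_k)<\infty\), then each \(x\in\R^P\) belongs to only finitely many \(E_k\).
\item[(F3)] If \(\mu\) is a computable probability on pairs of sequences with marginals \(P\) and \(P'\), then the two projections of \(\R^\mu\) are exactly \(\R^P\) and \(\R^{P'}\).
\end{itemize}
For a function \(f\) from the nonnegative integers to themselves, let
\[
\R^P_f:=\{x\mid \exists k\ \forall n\ \ M(x_1^n)\leq 2^{k+f(n)}P(x_1^n)\}
\]
be the set of sequences with randomness deficiency at most \(f+O(1)\).
By (F1), \(\R^P_0=\R^P\).

The first result says that, at each of these levels of randomness, the constant sequence \(eee\cdots\) is the hardest one to select.
\begin{proposition}\label{p1}
Suppose that \(\pi\) is computable, \(f\) is computable and nondecreasing, and \(y\in\Omega\) has infinitely many ones.
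The following are equivalent:\\
(i) \(y\leq y'\) for some \(y'\in\R_f^{\beta_q}\).\\
(ii) \(\R^\pi_f/y=A^\Nb\).\\
(iii) \(eee\cdots\in\R^\pi_f/y\).
\end{proposition}
Proof)
For \(P\in\{\pi,\beta_q\}\) and a positive function \(g\) on the nonnegative integers, define the weight of a set of strings and the content of a set of sequences by
\[
\wt_{P,g}(F):=\sum_{s\in F}P(s)g(|s|),\quad
\con_{P,g}(E):=\inf\{\wt_{P,g}(F)\mid F\text{ finite},\ E\subset\tilde F\}.
\]
For \(v\in A^\Nb\), \(u\in\Omega\) and \(E\subset A^\Nb\) let
\[
\Gamma(v,u):=\{x\mid x_i=v_i\text{ whenever }u_i=1\},\quad
E^*:=\{u\mid\exists v\ \Gamma(v,u)\subset E\}.
\]
The set \(E^*\) is closed upward under \(\leq\).
If \(E\) depends only on the first \(n\) coordinates, then so does \(E^*\), and \(E^*\) can be computed from \(E\).
If \(U\) is an increasing union of clopen sets \(E_j\), then \(U^*=\bigcup_jE_j^*\), since \(\Gamma(v,u)\) is compact.

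\medskip\noindent
{\it Step 1.} We show that for every clopen \(E\) and every \(g\),
\begin{equation}\label{content}
\con_{\beta_q,g}(E^*)\leq\con_{\pi,g}(E).
\end{equation}
(For the fair coin and \(g=1\) this is Pajor's inequality applied to the complement of \(E\).)
It is enough to prove \(\con_{\beta_q,g}(\tilde F^*)\leq\wt_{\pi,g}(F)\) for finite \(F\).
We use induction on the greatest length of a string in \(F\), for all \(g\) at once.
The claim is clear if \(F\) is empty or contains the empty string.
Otherwise let \(F_a:=\{s\mid as\in F\}\), \(D_a:=(\tilde F_a)^*\) and \(g'(n):=g(n+1)\).
Write \(\con'\) and \(\wt'\) for content and weight with respect to \(\beta_q\) and \(g'\).
If \(1u\in\tilde F^*\) then \(u\in\bigcup_aD_a\), and if \(0u\in\tilde F^*\) then \(u\in\bigcap_aD_a\).
Hence
\begin{equation}\label{split}
\con_{\beta_q,g}(\tilde F^*)\leq q\,\con'\Big(\bigcup_aD_a\Big)+(1-q)\con'\Big(\bigcap_aD_a\Big).
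\end{equation}

For each \(a\) take any finite prefix-free \(G_a\) with \(D_a\subset\tilde G_a\).
Let \(\phi(s)\) be the sum of \(\pi_a\) over those \(a\) for which \(s\) has a prefix in \(G_a\), and define \(\phi^-(s)\) in the same way with proper prefixes.
Then \(\phi(s)-\phi^-(s)=\sum_{a:\,s\in G_a}\pi_a\).
For \(0<\lambda\leq1\) consider the finite set
\[
G^\lambda:=\{s\mid\phi^-(s)<\lambda\leq\phi(s)\}.
\]
Along a sequence in \(\bigcup_aD_a\) the function \(\phi\) reaches at least \(q\), and along a sequence in \(\bigcap_aD_a\) it reaches 1.
So \(G^\lambda\) covers the union when \(\lambda\leq q\), and covers the intersection for every \(\lambda\).
The right side of (\ref{split}) is therefore at most
\[
\int_0^1\wt'(G^\lambda)\,d\lambda=\sum_a\pi_a\wt'(G_a).
\]
Taking the infimum over the \(G_a\) and using the induction hypothesis, we bound it by \(\sum_a\pi_a\wt_{\pi,g'}(F_a)=\wt_{\pi,g}(F)\).
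This proves (\ref{content}).

\medskip\noindent
{\it Step 2.} From now on \(g=2^f\).
Call a uniformly r.e.\ sequence of open sets \((V_k)_{k\geq1}\) an \(f\)-test for \(P\) if \(\con_{P,g}(E)\leq2^{-k}\) for every clopen \(E\subset V_k\).
We show that the complement of \(\R_f^P\) is the intersection of an \(f\)-test, and contains the intersection of every \(f\)-test.
This is a form of the known equivalence of strong and vehement randomness \cite{reimann,hhsy}, and the proof is included for completeness.

Let \(U_k^P\) be generated by the strings \(s\) with \(M(s)>2^kP(s)g(|s|)\).
The minimal such strings have total weight at most \(2^{-k}\).
So \((U_k^P)\) is an \(f\)-test, and its intersection is the complement of \(\R^P_f\).

Now let \((V_k)\) be any \(f\)-test.
Choose computable rationals \(h(s)\) between \(\frac12P(s)g(|s|)\) and \(P(s)g(|s|)\).
Fix \(k\) and enumerate strings \(s_1,s_2,\ldots\) that generate \(V_{2k}\).
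At stage \(j\) put on \(s_j\) the largest nonnegative mass such that, for every \(s\), the total mass on the extensions of \(s\) remains at most \(h(s)\).
After this stage equality holds at some prefix \(s\) of \(s_j\).

Let \(F\) be a finite cover of \(\Delta(s_1)\cup\cdots\cup\Delta(s_j)\).
If some \(s_i\) with \(i\leq j\) has no prefix in \(F\), then its extensions in \(F\) cover \(\Delta(s_i)\).
Replacing them by \(s_i\) does not increase the weight, because \(g\) is nondecreasing.
So we may assume that each of \(s_1,\ldots,s_j\) has a prefix in \(F\), and then the mass placed so far is at most \(\sum_{s\in F}h(s)\leq\wt_{P,g}(F)\).
Hence the total mass never exceeds \(4^{-k}\).

Let \(M_k(s)\) be the final mass on the extensions of \(s\).
Then \(\sum_k2^kM_k\) is a lower semicomputable semimeasure, so it is \(O(M)\).
If \(x\in\bigcap_kV_k\), then for each \(k\) some prefix \(s\) of \(x\) satisfies \(2^kM_k(s)\geq2^{k-1}P(s)g(|s|)\).
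Thus \(x\notin\R_f^P\).

\medskip\noindent
(i)\(\Rightarrow\)(ii).
Let \(U_k:=U_k^\pi\).
The sets \(U_k^*\) are uniformly r.e.\ open.
By compactness, each clopen subset of \(U_k^*\) is contained in \(E^*\) for some clopen \(E\subset U_k\).
So by (\ref{content}), \((U_k^*)\) is an \(f\)-test for \(\beta_q\).
By Step 2 there is \(k\) with \(y'\notin U_k^*\), and then \(y\notin U_k^*\).
Given \(z\in A^\Nb\), take \(v\) with \(v/y=z\).
There is \(x\in\Gamma(v,y)\setminus U_k\), and it satisfies \(x\in\R_f^\pi\) and \(x/y=z\).

\noindent
(ii)\(\Rightarrow\)(iii) is trivial.

\noindent
(iii)\(\Rightarrow\)(i).
Define \(\psi:A^\Nb\to\Omega\) by \(\psi(x)_i=1\) iff \(x_i=e\).
The preimage of \(\Delta(s)\) consists of cylinders of length \(|s|\) with total probability \(\beta_q(s)\).
So \(\psi^{-1}\) takes \(f\)-tests for \(\beta_q\) to \(f\)-tests for \(\pi\), and \(\psi(\R_f^\pi)\subset\R_f^{\beta_q}\) by Step 2.
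If \(x/y=eee\cdots\) then \(y\leq\psi(x)\).
\qed

\medskip
Note that \(k\) in the proof of (i)\(\Rightarrow\)(ii) does not depend on \(z\), so one deficiency bound \(f+k\) serves for all \(z\).

We next turn to normal numbers.
Let \(\N^P\) be the set of sequences in which every string \(s\) occurs with limiting frequency \(P(s)\).
No computability is needed here.
\begin{proposition}\label{p2}
Suppose that \(y\in\Omega\) has infinitely many ones.
The following are equivalent:\\
(i) \(y\leq y'\) for some \(y'\in\N^{\beta_q}\).\\
(ii) \(\N^\pi/y=A^\Nb\).\\
(iii) \(eee\cdots\in\N^\pi/y\).
\end{proposition}
Proof)
(ii)\(\Rightarrow\)(iii) is trivial, and (iii)\(\Rightarrow\)(i) holds because \(\psi(\N^\pi)\subset\N^{\beta_q}\).

\noindent
(i)\(\Rightarrow\)(ii).
By the weak law of large numbers there are sets \(T_k\subset A^k\) with \(\pi(\tilde T_k)\to1\) such that, for each \(s\), the frequency of \(s\) in the words of \(T_k\) tends uniformly to \(\pi(s)\).
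Call \(u\in\{0,1\}^k\) bad if some assignment of letters to the ones of \(u\) cannot be completed to a word of \(T_k\).
For \(g=1\) the content of a clopen set is its measure.
So by (\ref{content}), applied to the complement of \(\tilde T_k\), the bad words have \(\beta_q\)-probability \(\delta_k\leq1-\pi(\tilde T_k)\), and \(\delta_k\to0\).

The set \(B_k:=\{i\mid y'_i\cdots y'_{i+k-1}\text{ is bad}\}\) has density \(\delta_k\).
Choose \(1=N_1<N_2<\cdots\) with \(N_k\geq k^2\), \(N_{k+1}\geq kN_k\) and
\[
\#(B_k\cap[1,n])\leq(\delta_k+1/k)n\quad\text{for all }n\geq N_k.
\]
Put \(k(i):=k\) for \(N_k\leq i<N_{k+1}\), and \(B:=\{i\mid i\in B_{k(i)}\}\).
For \(N_k\leq n<N_{k+1}\) with \(k\geq 2\) we have
\[
\#(B\cap[1,n])\leq N_{k-1}+\#(B_{k-1}\cap[1,n])+\#(B_k\cap[1,n]),
\]
so \(B\) has density zero.

Given \(z\), take \(v\) with \(v/y=z\) and build \(x\) from left to right.
Let \(i\) be the first coordinate not yet filled.
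If \(i\in B\), append the letter \(v_i\).
Otherwise append a word of \(T_{k(i)}\) that agrees with \(v\) at the ones of \(y'\).
Then \(x\in\Gamma(v,y')\), so \(x/y=z\).
The single letters occupy a set of density zero, the lengths of the appended words tend to infinity, and a word starting at \(i\) has length at most \(\sqrt i\).
Hence, for each \(s\), all but \(o(n)\) of the windows of length \(|s|\) in \(x_1^n\) lie inside appended words that end by coordinate \(n\).
By the choice of the \(T_k\), we get \(x\in\N^\pi\).
\qed

\medskip
To state the result on complexity rates we define a function \(\rho\).
For \(0<p\leq r\) let \(\rho(p):=0\).
For \(r<p<1\) let \(\theta\in(0,r)\) be the solution of
\[
p=\theta+\sum_a(\pi_a-\theta)^+ .
\]
It exists and is unique, since on \([0,r]\) the right side is continuous, decreases strictly from 1 until it reaches \(r\), and then stays constant.
Put \(w_a:=\min(\pi_a,\theta)\) and
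\begin{equation}\label{rho}
\rho(p):=p\log\frac p\theta+\sum_a\pi_a\log\frac{w_a}{\pi_a}.
\end{equation}
This is Erokhin's formula \cite{erokhin} for the rate-distortion function of \(\pi\) at Hamming distortion \(1-p\), although our proofs do not depend on that fact.
For uniform \(\pi\) and \(p>1/|A|\) we have
\begin{equation}\label{unif}
\theta=\frac{1-p}{|A|-1},\qquad \rho(p)=\log|A|-H(p)-(1-p)\log(|A|-1).
\end{equation}

\begin{proposition}\label{p3}
Suppose that \(\pi\) and \(p\in(0,1)\) are computable.\\
(i) For every \(x\in\R^\pi\) and every \(y\) of density \(p\),
\[
\liminf_{n\to\infty}\frac{K(x_1^n/y_1^n)}{|x_1^n/y_1^n|}\geq\frac{\rho(p)}p,
\]
and the right side is positive if \(p>r\).\\
(ii) For every \(y\in\R^{\beta_p}\) there is \(x\in\R^\pi\), and for every \(x\in\R^\pi\) there is \(y\in\R^{\beta_p}\), such that
\[
\lim_{n\to\infty}\frac{K(x_1^n/y_1^n)}{|x_1^n/y_1^n|}=\frac{\rho(p)}p.
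\]
\end{proposition}
Proof)
First let \(p\leq r\), so that (i) is trivial.
Take a letter \(a\) with \(\pi_a=r\).
There is a computable i.i.d.\ measure \(\mu\) on pairs \((x,y)\), with marginals \(\pi\) and \(\beta_p\), under which \(y_i=1\) implies \(x_i=a\).
Every pair in \(\R^\mu\) has \(x/y=aaa\cdots\), and (ii) follows from (F3).

Now let \(p>r\).
The number \(\theta\) is computable, being the unique zero of a computable function on \([0,r]\).
Write \([\,\cdot\,]\) for the indicator of a condition, and put
\[
t:=p-\theta=1-\sum_aw_a>0,\qquad\sigma_a:=\frac{\pi_a-w_a}t,\qquad W(a,b):=w_b\Big(\frac p\theta\Big)^{[a=b]}.
\]
Then \(\sigma\) is a probability vector with support \(A_+:=\{a\mid\pi_a>\theta\}\), and
\[
\sum_bW(a,b)=1-t+tw_a/\theta\leq1.
\]
For \(a\in A_+\) this sum equals 1 and \(W(a,a)=p\).
Moreover \(\sum_a\sigma_aW(a,b)=w_b+t\sigma_b=\pi_b\).
So (\ref{rho}) is the mutual information of the joint distribution \(\sigma_aW(a,b)\).
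It is positive, since \(W(a,a)=p>\pi_a\) for \(a\in A_+\).

For \(c,x\in A^n\) define the greedy matching \(u=\gamma(c,x)\in\{0,1\}^n\) recursively by
\[
j_i:=1+u_1+\cdots+u_{i-1},\qquad u_i:=[x_i=c_{j_i}].
\]
Then \(x/u\) is the longest prefix of \(c\) that is a subsequence of \(x\).
Let \(m(c,x):=\sum_iu_i\) be its length, and put
\begin{equation}\label{nu}
\nu_c(x):=\prod_{i=1}^nW(c_{j_i},x_i)=\Big(\frac p\theta\Big)^{m(c,x)}\prod_{i=1}^nw_{x_i}.
\end{equation}
Since \(j_i\) is determined by \(c\) and \(x_1^{i-1}\), we have \(\sum_x\nu_c(x)\leq1\).
If \(c\in A_+^n\), then \(\nu_c\) is a probability, and \(\gamma(c,X)\) has distribution \(\beta_p\) when \(X\) has distribution \(\nu_c\).

\medskip\noindent
(i).
Pad \(x_1^n/y_1^n\) with a fixed letter to a string \(c\) of length \(n\).
Then \(m(c,x_1^n)\geq pn-o(n)\).
As \(\nu_c\) is computable from \(c\) and has total mass at most 1,
\[
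K(x_1^n)\leq K(x_1^n/y_1^n)-\log\nu_c(x_1^n)+O(\log n).
\]
By (F1), (\ref{nu}), the inequality \(p>\theta\) and the law of large numbers for \(x\),
\[
K(x_1^n/y_1^n)\geq m(c,x_1^n)\log\frac p\theta+\sum_{i=1}^n\log\frac{w_{x_i}}{\pi_{x_i}}-O(\log n)\geq n\rho(p)-o(n).
\]
Dividing by \(|x_1^n/y_1^n|=pn+o(n)\) gives (i).

\medskip\noindent
(ii). {\it Step 1.}
Let \(Q\) be the distribution of the Markov chain on \(A_+\) with initial distribution \(\sigma\) and transition probabilities
\[
J(a,b):=\frac{t\sigma_b+\theta[a=b]}p.
\]
We show that
\begin{equation}\label{burke}
\sum_{c\in A_+^n}Q(c)\,\nu_c(x)=\pi(x)\quad\text{for all }x\in A^n.
\end{equation}
The left side is the distribution of \(X_1^n\) in the following process, which draws each letter of \(c\) when it is first needed.
Draw \(S_1\) from \(\sigma\).
At time \(i\) draw \(X_i\) from \(W(S_i,\cdot)\).
If \(X_i\neq S_i\) let \(S_{i+1}=S_i\), and otherwise draw \(S_{i+1}\) from \(J(S_i,\cdot)\).

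Suppose that, given \(X_1^{i-1}\), the state \(S_i\) has distribution \(\sigma\).
Then the conditional probability of \(X_i=a\) and \(S_{i+1}=b\) is
\[
\sigma_bw_a[a\neq b]+\sigma_a\big(t\sigma_b+\theta[a=b]\big)=\sigma_b(w_a+t\sigma_a)=\pi_a\sigma_b,
\]
where we used \(\sigma_a\theta=\sigma_aw_a\).
So \(X_i\) has distribution \(\pi\) given \(X_1^{i-1}\), and \(S_{i+1}\) has distribution \(\sigma\) given \(X_1^i\).
Now (\ref{burke}) follows by induction.

\medskip\noindent
{\it Step 2.}
We replace \(Q\) by a short list, using the soft covering argument of \cite{wyner,cuff}.
Fix computable positive integers \(L_k\) with \(\log L_k=k\rho(p)+2k^{2/3}+O(1)\).
We show that for all large \(k\) there are \(c^1,\ldots,c^{L_k}\in A_+^k\) such that
\begin{equation}\label{soft}
\sum_{x\in A^k}|\bar\nu(x)-\pi(x)|<k^{-2},\quad\text{where }\bar\nu:=\frac1{L_k}\sum_l\nu_{c^l}.
\end{equation}
Let \((C,X)\) have distribution \(Q(c)\nu_c(x)\) on \(A_+^k\times A^k\).
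By (\ref{nu}),
\[
\log\frac{\nu_C(X)}{\pi(X)}=m(C,X)\log\frac p\theta+\sum_{i=1}^k\log\frac{w_{X_i}}{\pi_{X_i}}.
\]
Here \(m(C,X)\) is binomial with parameters \(k\) and \(p\), and the \(X_i\) are i.i.d.\ with distribution \(\pi\) by (\ref{burke}).
Let \(\Lambda:=2^{k\rho(p)+k^{2/3}}\).
Hoeffding's inequality, applied to each of the two terms, gives a constant \(\kappa>0\) such that
\[
\eta_k:=\Pr\big(\nu_C(X)>\Lambda\pi(X)\big)\leq2\exp(-\kappa k^{1/3}).
\]

Split \(\nu_c=\nu'_c+\nu''_c\), where \(\nu'_c(x):=\nu_c(x)[\nu_c(x)\leq\Lambda\pi(x)]\), and draw the \(c^l\) independently from \(Q\).
By (\ref{burke}), \(\Ex\bar\nu(x)=\pi(x)\).
The average of the \(\nu'_{c^l}(x)\) has variance at most
\[
\Ex\big(\nu'_C(x)^2\big)/L_k\leq\Lambda\pi(x)^2/L_k.
\]
The average of the \(\nu''_{c^l}\) has expected total mass \(\eta_k\).
So the expectation of the sum in (\ref{soft}) is at most \(\sqrt{\Lambda/L_k}+2\eta_k\), which is less than \(k^{-2}\) for large \(k\).

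Condition (\ref{soft}) is semidecidable, so such lists can be found by search.
Using arbitrary lists for the finitely many small \(k\), we obtain a computable sequence of lists.

\medskip\noindent
{\it Step 3.}
For each \(k\) let \(\delta\) be half the sum in (\ref{soft}), and let
\[
\xi(x',x):=[x'=x]\min(\bar\nu(x),\pi(x))+\frac{(\bar\nu(x')-\pi(x'))^+(\pi(x)-\bar\nu(x))^+}\delta
\]
be the maximal coupling of \(\bar\nu\) and \(\pi\) on \(A^k\).
The last term is read as 0 if \(\delta=0\).
It never exceeds \(\delta\), so \(\xi\) is computable uniformly in \(k\).
Note also that \(\bar\nu\) is positive everywhere.

Choose \(l\) uniformly, draw \(X'\) from \(\nu_{c^l}\), put \(Y:=\gamma(c^l,X')\), and draw \(X\) from \(\xi(X',\cdot)/\bar\nu(X')\).
Let \(\mu_k\) be the distribution of \((X,Y)\).
Its marginals are \(\pi\) and \(\beta_p\).
Call the pair good if \(X/Y\) is a prefix of a member of the \(k\)-th list.
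This holds whenever \(X=X'\), hence with probability at least \(1-k^{-2}\) for large \(k\).

Cut \(\Nb\) into consecutive blocks of lengths \(1,2,3,\ldots\), and let \(\mu\) be the product of the \(\mu_k\) over these blocks.
It is computable and has marginals \(\pi\) and \(\beta_p\).
Let \((x,y)\in\R^\mu\).
By (F2), all but finitely many blocks of \((x,y)\) are good.
The string selected in a good block of length \(k\) is described by an index and a length, that is, by \(\log L_k+O(\log k)=k\rho(p)+o(k)\) bits.
The incomplete last block of \(x_1^n\) costs \(O(\sqrt n)\) bits.
Hence
\[
K(x_1^n/y_1^n)\leq n\rho(p)+o(n).
\]
By (F3), \(x\in\R^\pi\) and \(y\) has density \(p\), so together with (i) we obtain the limit in (ii).
Again by (F3), every \(y\in\R^{\beta_p}\) and every \(x\in\R^\pi\) occurs in a pair of \(\R^\mu\).
\qed

\medskip
Identity (\ref{burke}) holds for every string, typical or not, and this gives a worst-case statement.
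A set \(Z\subset A^m\) is an insertion-covering code of radius \(n-m\) if every \(x\in A^n\) has a subsequence in \(Z\), see \cite{lrsy}.
Let \(\chi(n,m)\) be the least size of such a set.
\begin{proposition}\label{p4}
For a fixed alphabet \(A\) and \(0<p<1\),
\[
\lim_{n\to\infty}\frac1n\log\chi(n,\lfloor pn\rfloor)=\rho(p),
\]
where \(\rho\) is taken for the uniform distribution on \(A\).
\end{proposition}
Proof)
If \(p\leq1/|A|\) the constant strings suffice, so let \(p>1/|A|\).
By (\ref{nu}) and \(\sum_x\nu_c(x)\leq1\), a string of length \(\lfloor pn\rfloor\) is a subsequence of at most \(|A|^n2^{-n\rho(p)+O(1)}\) strings of length \(n\).
This is the sphere-covering bound, and it gives the lower estimate.

For the upper estimate fix \(k\), and consider the distortion \(d(x,c):=k-m(c,x)\) on \(A^k\times A^k\).
For a distribution \(\tau\) on \(A^k\), let \(I(\tau)\) be the least mutual information of a pair \((X,C)\) such that \(X\) has distribution \(\tau\) and \(\Ex\,d(X,C)\leq(1-p)k\).
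We claim that \(I(\tau)\leq k\rho(p)\) for every \(\tau\).

For \(1/|A|<\alpha<1\), define \(Q^\alpha\) and \(\nu^\alpha_c\) as before with \(\alpha\) in place of \(p\).
The proof of (\ref{burke}) does not use computability, so
\[
V_\alpha(c\mid x):=|A|^kQ^\alpha(c)\nu^\alpha_c(x)
\]
is a channel.
Since \(\sigma\) is uniform and \(\theta\) is given by (\ref{unif}), \(V_\alpha\) extends continuously to both endpoints.
Its output is independent of its input at \(\alpha=1/|A|\), and equal to its input at \(\alpha=1\), where the distortion is 0.
If the expected distortion at \(\alpha=1/|A|\) is at most \((1-p)k\), then \(I(\tau)=0\).
Otherwise it equals \((1-p)k\) at some interior \(\alpha\), and there
\[
I(\tau)\leq\Ex\log\frac{V_\alpha(C\mid X)}{Q^\alpha(C)}=k\Big(\log|A|+p\log\alpha+(1-p)\log\frac{1-\alpha}{|A|-1}\Big).
\]
The right side is largest at \(\alpha=p\), where it equals \(k\rho(p)\).
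This proves the claim.

We now apply the type covering lemma \cite[Chap.~9]{ck}.
It says that for \(\varepsilon>0\) and all large \(N\), for every type \(\tau\), the sequences of type \(\tau\) in \((A^k)^N\) can be covered within average distortion \((1-p)k\) by at most \(2^{N(I(\tau)+\varepsilon)}\) tuples \((c^1,\ldots,c^N)\).
There are polynomially many types, so \(2^{N(k\rho(p)+2\varepsilon)}\) tuples cover all of \((A^k)^N\).

Let \(N=\lfloor n/k\rfloor\).
For each tuple form all concatenations of prefixes of \(c^1,\ldots,c^N\), of which there are at most \((k+1)^N\), and follow each by an arbitrary string of length \(n-kN\).
Every \(x\in A^n\) has a subsequence of length at least \(pn\) among these strings.
Keeping those of length at least \(pn\) and truncating them, we get
\[
\limsup_{n\to\infty}\frac1n\log\chi(n,\lfloor pn\rfloor)\leq\rho(p)+\frac{2\varepsilon+\log(k+1)}k.
\]
Let \(k\to\infty\).
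\qed

\begin{example}
Let \(\pi\) and \(p\in(0,1)\) be computable and \(y\in\R^{\beta_p}\).
There are three phases.
If \(p\leq q\), then (F3) for the monotone coupling of \(\beta_p\) and \(\beta_q\) gives condition (i) of Proposition~\ref{p1}, so \(\R^\pi/y=A^\Nb\).
If \(q<p\leq r\), then \(\R^\pi/y\) contains a constant sequence but, by density, does not contain \(eee\cdots\).
If \(p>r\), then the least complexity rate in \(\R^\pi/y\) is \(\rho(p)/p>0\).
For the fair coin and \(p=3/4\) this rate is about \(0.252\).
\end{example}

\begin{example}
Take the fair coin and \(f(n)=\lceil(1-s)n\rceil\) with \(s\in(0,1)\) rational.
Recall that \(K\) and \(-\log M\) differ by \(O(\log n)\) on strings of length \(n\).
By Proposition~\ref{p1}, if \(\liminf_nK(y_1^n)/n>s\), then every binary sequence equals \(x/y\) for some \(x\) with \(\liminf_nK(x_1^n)/n\geq s\).
\end{example}

\begin{example}
Let \(y\) be the binary Champernowne sequence.
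It is computable, so \(\R/y\subset\R\).
It is also normal, so \(\N/y=\Omega\).
\end{example}

\begin{example}
The constant sequence in (iii) of Propositions \ref{p1} and \ref{p2} cannot be replaced by an arbitrary periodic one, even for the fair coin.
Let \(x\in\R\) and let \(y\) mark both letters of every occurrence of \(01\) in \(x\).
Then \(x/y=0101\cdots\), the density of \(y\) is \(1/2\), and \(010\) does not occur in \(y\).
A normal \(y'\geq y\) would differ from \(y\) only on a set of density zero, which is impossible.
Hence \(111\cdots\notin\N/y\).
\end{example}

\section{Discussion}
In \cite{takahashi11} the sequence \(x\) on which \(y\) fails is obtained by compressing \(y\).
Our proofs obtain \(x\) by compactness or from a coupling, and this is what gives control over \(x/y\) itself rather than over its complexity given \(y\).

The lower bound in Proposition~\ref{p3} suggests why the Hamming rate-distortion function appears.
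A subsequence of \(x\) serves as a predictor, which guesses its next unmatched letter and is right at least a fraction \(p\) of the time.
Such a predictor is heavily restricted, since it must repeat each wrong guess until the guess comes true.
Identity (\ref{burke}) shows that the restriction costs nothing in rate.
Its mechanism, a hidden state that stays independent of the past output, is the one familiar from Burke's theorem on queues \cite{burke}.
For the fair coin the chain \(Q\) repeats its last letter with probability \(1/(2p)\), so it passes from constant sequences at \(p=1/2\) to fair coin flipping at \(p=1\).

All our sources are i.i.d., and for \(p>r\) the least complexity rate is determined only when \(y\) comes from a coin.
By Proposition~\ref{p3}~(i), no other \(y\) of the same density can go lower.
We do not know the least rate when \(y\) is random for a Markov measure.
For the fair-coin source and \(p\geq1/2\), the pairs in Proposition~\ref{p3}~(ii) satisfy
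\[
K(x_1^n/y_1^n)+K(y_1^n)=n+o(n).
\]
We leave open whether for every \(y\) there is \(x\in\R\) for which the left side is at most \(n+o(n)\).

\begin{thebibliography}{99}
\bibitem{bp} L.~Bienvenu and C.~Porter. Strong reductions in effective randomness. \emph{Theoret. Comput. Sci.}, 459:55--68, 2012.
\bibitem{brs} L.~Bienvenu, A.~Romashchenko, and A.~Shen. Sparse sets. In \emph{Journ\'ees Automates Cellulaires}, 2008. hal-00274010.
\bibitem{br} B.~Bollob\'as and A.~J. Radcliffe. Defect Sauer results. \emph{J. Combin. Theory Ser. A}, 72:189--208, 1995.
\bibitem{burke} P.~J. Burke. The output of a queuing system. \emph{Oper. Res.}, 4:699--704, 1956.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge Univ. Press, second edition, 2011.
\bibitem{cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory}, 59:7071--7096, 2013.
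\bibitem{dh} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.
\bibitem{erokhin} V.~Erokhin. \(\varepsilon\)-entropy of a discrete random variable. \emph{Theory Probab. Appl.}, 3:97--100, 1958.
\bibitem{goh} J.~L. Goh, J.~S. Miller, M.~I. Soskova, and L.~Westrick. Redundancy of information: lowering effective dimension. arXiv:2307.11690, 2023.
\bibitem{gmsw} N.~Greenberg, J.~S. Miller, A.~Shen, and L.~B. Westrick. Dimension 1 sequences are close to randoms. \emph{Theoret. Comput. Sci.}, 705:99--112, 2018.
\bibitem{hhsy} K.~Higuchi, W.~M.~P. Hudelson, S.~G. Simpson, and K.~Yokoyama. Propagation of partial randomness. \emph{Ann. Pure Appl. Logic}, 165:742--758, 2014.
\bibitem{kamae} T.~Kamae. Subsequences of normal sequences. \emph{Israel J. Math.}, 16:121--149, 1973.
\bibitem{kautz} S.~M. Kautz. Independence properties of algorithmically random sequences. arXiv:cs/0301013, 2003.
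\bibitem{klmpr} A.~Koutsogiannis, A.~N. Le, J.~Moreira, R.~Pavlov, and F.~K. Richter. Interpolation sets for dynamical systems. arXiv:2401.15339, 2024.
\bibitem{lambalgen} M.~van Lambalgen. \emph{Random Sequences}. PhD thesis, Universiteit van Amsterdam, 1987.
\bibitem{lrsy} A.~Lenz, C.~Rashtchian, P.~H. Siegel, and E.~Yaakobi. Covering codes using insertions or deletions. arXiv:1911.09944, 2019.
\bibitem{pajor} A.~Pajor. \emph{Sous-espaces \(\ell_1^n\) des espaces de Banach}. Hermann, 1985.
\bibitem{reimann} J.~Reimann. Effectively closed sets of measures and randomness. \emph{Ann. Pure Appl. Logic}, 156:170--182, 2008.
\bibitem{rute} J.~Rute. When does randomness come from randomness? arXiv:1508.05082, 2015.
\bibitem{takahashi11} H.~Takahashi. Algorithmic analogies to Kamae-Weiss theorem on normal numbers. arXiv:1106.3153, 2011.
\bibitem{takahashi12} H.~Takahashi. Algorithmic randomness and stochastic selection function. arXiv:1205.5504, 2012.
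\bibitem{weiss} B.~Weiss. Normal sequences as collectives. In \emph{Proc. Symp. on Topological Dynamics and Ergodic Theory}. Univ. of Kentucky, 1971.
\bibitem{wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21:163--179, 1975.
\bibitem{xsg} C.~Xie, Y.~Sun, and G.~Ge. New bounds for covering codes under insertions or deletions. arXiv:2606.15379, 2026.
\end{thebibliography}

\end{document}
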